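# An optimal strongly convergent algorithm for split equilibrium problems in many Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable split equilibrium problems whose unknown has components in $N$ Hilbert spaces and is subject to finitely many monotone equilibrium conditions, imposed through linear operators. We give a strongly convergent shrinking projection algorithm for which, after $n$ rounds, an averaged iterate satisfies every condition with residual
$$O\Big(\frac{R\sqrt{\min\{n,\,1+\log N\}}}{n}\Big).$$
Here the product space carries the maximum norm, the operators have norm at most one, and $R$ is the initial distance to the solution set. Round $n$ evaluates each resolvent once, with parameter at least $n^2$, and performs a convex projection step whose cost is not counted. The bound does not depend on the number of conditions. For $n\le e^{\sqrt N}$ we prove that it is the best such bound, up to an absolute factor, among all deterministic or randomized resolvent methods.

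**MSC:** 47J25; 47H09; 65K10; 90C60

**Keywords:** bilevel split equilibrium problem; shrinking projection method; strong convergence; optimal rate; oracle complexity

## 1 Introduction and preliminaries

Throughout, Hilbert spaces are real and $\log$ is the natural logarithm. The metric projection $P_K$ onto a nonempty closed convex subset $K$ of a Hilbert space $H$ satisfies
$$\|z-P_Kx\|^2+\|x-P_Kx\|^2\le\|x-z\|^2\qquad(x\in H,\ z\in K).\tag{1.1}$$
For $f:K\times K\to\mathbb R$, the equilibrium problem of Blum and Oettli [1] asks for a point of
$$\mathrm{EP}(f)=\{u\in K: f(u,v)\ge0\text{ for all }v\in K\}.$$
All bi-functions below satisfy the usual conditions:

- (A1) $f(u,u)=0$;
- (A2) $f(u,v)+f(v,u)\le0$;
- (A3) $\limsup_{t\to0^+}f(tz+(1-t)u,v)\le f(u,v)$;
- (A4) $f(u,\cdot)$ is convex and lower semicontinuous.

Split problems tie together problems posed in different spaces; see [2–5]. He and Du [6] took bi-functions $f,g,h$ on closed convex sets $C\subset H_1$, $Q\subset H_2$, $K\subset H_3$, together with bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. They posed the bilevel split equilibrium problem:

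**(BSEP)** Find $p\in\mathrm{EP}(f)$ and $q\in\mathrm{EP}(g)$ with $Ap=Bq\in\mathrm{EP}(h)$.

Their scheme adapts the shrinking projection method [7]. Its unusual feature is that each space is meant to have its own shrinking set, although the sets are defined by inequalities summed over the spaces (see Remark 2.1). This suggests a question. If the information from the different problems is kept separate, can every one of them be solved as fast as if there were only a few spaces?

To make this precise, let $H_1,\dots,H_N$ be Hilbert spaces and put
$$X=H_1\times\dots\times H_N,\qquad |x|=\max_{i}\|x_i\|.$$
Let $D\subset X$ be closed and convex. For $j=1,\dots,M$, let $f_j$ be a bi-function on a nonempty closed convex subset $K_j$ of a Hilbert space $E_j$. Let $L_j:X\to E_j$ be bounded and linear, with $\|L_j\|=\sup_{|x|\le1}\|L_jx\|$. The *multi-space split equilibrium problem* is:

**(MSEP)** Find $p\in D$ such that $L_jp\in\mathrm{EP}(f_j)$ for $j=1,\dots,M$.

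Its solution set is denoted by $\Omega$.

**Example A.** Take $N=2$, $D=C\times Q$, and let $L_1,\dots,L_4$ send $(x,y)$ to
$$x,\qquad y,\qquad \tfrac12(Ax+By),\qquad \tfrac12(Ax-By).$$
With $f_1=f$, $f_2=g$, $f_3=h$, and $f_4=0$ on $K_4=\{0\}$, MSEP is BSEP.

**Example B.** Place a space at each of the $N$ vertices of a graph and a BSEP, with operators of norm at most one, on each edge. This is an MSEP with all $\|L_j\|\le1$, whatever the degrees of the graph.

**Example C.** If all $f_j=0$, the conditions read $L_jp\in K_j$. This includes the multiple-sets split feasibility problem [2] and the split equality problem [4].

For fixed $N$ and $M$, rates of order $1/n$ are familiar from primal–dual methods [8] and Halpern's iteration [9], and this order is optimal for fixed point problems [10]. Those estimates use the Hilbert norm of the product space. They contain a distance to $\Omega$ that can be $\sqrt N$ times the distance in $|\cdot|$, and a stacked operator whose norm can grow with $M$. The closest results with a maximum norm are those of Sherman [11] and of Jambulapati and Tian [12]. They obtain the rate $(\log M)/n$ for scalar linear inequalities over a box, with iterations that are much cheaper than ours.

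We count rounds of evaluations. With large resolvent parameters allowed, we show that the dependence on $M$ can be removed entirely and that $\sqrt N$ can be replaced by $\sqrt{\min\{n,1+\log N\}}$. For unrestricted $M$ and $n\le e^{\sqrt N}$, this factor is necessary. So the rate $1/\sqrt n$ is available for any number of spaces, and a better order is possible only after about $\log N$ rounds.

Several ingredients come from earlier work:

- Keeping one cut per condition is the multicut idea of [13, 14].
- Inequality (3.4) is a form of Blackwell's approachability argument [15] with predictions, as in [16].
- The choice of iterates combines multiplicative weights [17] with regularizers centered at past iterates [18]. It is related to nested convex body chasing [19], where the cost is the total path length.
- Lemma 2.2 is a version of the little Grothendieck inequality; see [20].
- The lower bound uses hidden random chains [21], divided between two oracles by parity [22].

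The new steps are the simultaneous movement bound of Lemma 3.1, its use in a shrinking projection method, and the coding construction of Section 4.

Section 2 states the results. Sections 3 and 4 prove them, and Section 5 shows by an example why the weights are used.

## 2 An iterative algorithm for MSEP, its strong convergence and its optimality

We use the following known properties of resolvents.

**Lemma 2.1** ([1, 23]). *Let $f$ satisfy (A1)–(A4) on a nonempty closed convex set $K\subset H$. For $r>0$ and $z\in H$ there is a unique $u=T_r^fz\in K$ with*
$$f(u,v)+\tfrac1r\langle v-u,u-z\rangle\ge0\qquad(v\in K).$$
*The mapping $T_r^f$ is firmly nonexpansive, and its fixed point set is $\mathrm{EP}(f)$.*

We measure the error in the $j$th condition by
$$\operatorname{res}_j(x)=\|L_jx-T_1^{f_j}L_jx\|.$$
In Example C this is $\operatorname{dist}(L_jx,K_j)$. Fix a starting point $a\in D$ and put
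$$R=\inf_{p\in\Omega}|p-a|,\qquad U_\rho=\{z\in X:|z-a|\le\rho\},\qquad \mu_n=\min\{n,1+\log N\}.$$

**The selection rule.** Nonempty closed convex sets $D_1\supset D_2\supset\cdots$, with $a\in D_1$, are given one at a time. Start with
$$x^1=a,\qquad\rho_1=0,\qquad\lambda_i^1=1,\qquad\Phi_1(z)=\sum_i\|z_i-a_i\|^2.$$
When $D_{n+1}$ is given, take one of the following steps.

*Ordinary step.* If $D_{n+1}\cap U_{\rho_n}\ne\emptyset$, let $x^{n+1}$ minimize $\Phi_n$ over this set. Put $\rho_{n+1}=\rho_n$ and, with $0/0=0$,
$$\lambda_i^{n+1}=\lambda_i^n\Big(1+\frac{\|x_i^{n+1}-x_i^n\|^2}{8\rho_n^2}\Big),\qquad
\Phi_{n+1}(z)=\Phi_n(z)+\sum_i(\lambda_i^{n+1}-\lambda_i^n)\|z_i-x_i^{n+1}\|^2.\tag{2.1}$$

*Restart.* Otherwise put $\rho_{n+1}=2\inf_{z\in D_{n+1}}|z-a|$, $\lambda_i^{n+1}=1$ and $\Phi_{n+1}=\Phi_1$. Let $x^{n+1}$ minimize $\Phi_1$ over $D_{n+1}\cap U_{\rho_{n+1}}$.

Up to an additive constant, $\Phi_n$ is the squared distance to a point in the Hilbert norm $(\sum_i\lambda_i^n\|z_i\|^2)^{1/2}$. Each $x^{n+1}$ is therefore a metric projection and is well defined.

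**Theorem 2.1.** *Suppose that all $f_j$ satisfy (A1)–(A4) and that $\Omega\neq\emptyset$. Let $r_n\ge n^2$, $x^1=a$, $D_1=D$ and $s_j^1=0$. For $n\ge1$ and $j=1,\dots,M$, define*
$$\begin{cases}
u_j^n=T_{r_n}^{f_j}(L_jx^n+s_j^n),\qquad g_j^n=L_jx^n+s_j^n-u_j^n,\\[2pt]
D_{n+1}=\{z\in D_n:\langle g_j^n,L_jz-u_j^n\rangle\le0\text{ for every }j\},\\[2pt]
x^{n+1}\in D_{n+1}\text{ is given by the selection rule},\\[2pt]
s_j^{n+1}=s_j^n+L_jx^{n+1}-u_j^n.
\end{cases}\tag{2.2}$$
*Let $\hat x^n$ be the mean of the points $x^{k+1}$ with $n/2<k\le n$. Then there is $p\in\Omega$ such that*

(a) *$x^n\to p$ and $\hat x^n\to p$ strongly;*

(b) *$u_j^n\to L_jp$ strongly for every $j$;*

(c) *for every $n$ and every $j$,*
$$\operatorname{res}_j(\hat x^n)\le200\,\|L_j\|\,R\,\frac{\sqrt{\mu_n}}{n}.$$

*If all $s_j^n$ are instead kept equal to zero, then (a) and (b) hold whenever $r_n>0$ and $\liminf_n r_n>0$.*

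The algorithm needs neither $R$ nor the operator norms. A round uses each resolvent, each $L_j$ and each adjoint once. When $D=X$, the projection is a convex problem with $nM$ linear inequalities and $N$ ball constraints. We make no claim about its arithmetic cost.

For the converse we allow much more. An *$(n,\nu)$-method* knows the spaces, $a$, $D$, the sets $K_j$ and the operators $L_j$ completely. In each of $n$ rounds it submits, for every $j$, at most $\nu$ pairs $(z,r)$ and receives the points $T_r^{f_j}z$. It then returns a point $\hat x\in X$. Its choices may be arbitrary measurable functions of a random seed and of the answers from earlier rounds. Algorithm (2.2), stopped at $\hat x^n$, is an $(n,1)$-method.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $N,n,\nu$ be positive integers with $n,\nu\le e^{\sqrt N}$. For every $(n,\nu)$-method there is a solvable finite-dimensional MSEP in $N$ spaces, with $D=X$, $\|L_j\|\le1$, $R\le1$ and some finite $M$, on which*
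$$\max_j\operatorname{res}_j(\hat x)\ge c\,\frac{\sqrt{\mu_n}}{n}$$
*with probability at least $1/2$. For unrestricted $n$ and $\nu$, the same holds with $c/n$ on the right.*

Example A gives the following case of Theorem 2.1.

**Corollary 2.1.** *For a solvable BSEP satisfying (A1)–(A4), algorithm (2.2) with $r_n\ge n^2$ converges strongly to a solution $(p,q)$, and $u_3^n\to Ap=Bq$. At $\hat x^n$, the three equilibrium residuals and the defect in $Ax=By$ are $O(1/n)$.*

Solving the bound in (c) for $n$ gives a count of rounds.

**Corollary 2.2.** *In Theorem 2.1, let $\|L_j\|\le1$ for all $j$ and let $0<\varepsilon\le R$. Then all residuals at $\hat x^n$ are at most $\varepsilon$ after*
$$O\Big(\min\Big\{\frac{R^2}{\varepsilon^2},\ \frac R\varepsilon\sqrt{1+\log N}\Big\}\Big)$$
*rounds. The implied constant is absolute.*

**Remark 2.1.** The set denoted by $C_{n+1}\times Q_{n+1}$ in [6, (2.1)] need not be a product. Let all spaces and constraint sets there be $\mathbb R$, with $f=g=h=0$, $A=B=I$ and $(x_1,y_1)=(1,-1)$. For step size $\xi$, the first such set is $\{(x,y):x-y\le2-\xi\}$. The solution set is the diagonal, so the only product set containing it is $\mathbb R^2$. For this reason (2.2) keeps the cuts separate but chooses the new point jointly. We do not use the convergence theorem of [6].

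The proof of Theorem 2.1 needs one more known fact. We include the standard truncation argument.

**Lemma 2.2** (cf. [20]). *If $L$ is a bounded linear operator from $X$ into a Hilbert space, then every finite family $z^k\in X$ satisfies*
$$\sum_k\|Lz^k\|^2\le3\|L\|^2\max_i\sum_k\|z_i^k\|^2.$$

*Proof.* Assume $\|L\|=1$. Let $\gamma^2$ be the least constant that can replace $3$; clearly $\gamma^2\le N$. Take a family with $\max_i\sum_k\|z_i^k\|^2\le1$, and put $\zeta=\sum_k\epsilon_kz^k$ with independent uniform signs $\epsilon_k$. Then
$$\mathbb E\|\zeta_i\|^4=\Big(\sum_k\|z_i^k\|^2\Big)^2+2\sum_{k\ne l}\langle z_i^k,z_i^l\rangle^2\le3.$$
Let $\zeta_i'$ be the projection of $\zeta_i$ onto the ball of radius $\sqrt3/2$ about $0$, and let $\zeta''=\zeta-\zeta'$. Since $\|\zeta_i''\|=(\|\zeta_i\|-\sqrt3/2)_+\le\|\zeta_i\|^2/(2\sqrt3)$, we have $\mathbb E\|\zeta_i''\|^2\le1/4$.

Now $z^k=\mathbb E(\epsilon_k\zeta')+\mathbb E(\epsilon_k\zeta'')$, and Bessel's inequality gives
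$$\sum_k\|L\,\mathbb E(\epsilon_k\zeta')\|^2\le\tfrac34,\qquad\max_i\sum_k\|\mathbb E(\epsilon_k\zeta_i'')\|^2\le\tfrac14.$$
Hence $\gamma\le\sqrt3/2+\gamma/2$, that is, $\gamma^2\le3$. ∎

## 3 Proof of Theorem 2.1

We first show that the selection rule limits the movement in all spaces at once.

**Lemma 3.1.** *Suppose that $\inf_{z\in D_n}|z-a|\le R$ for every $n$. Then the points given by the selection rule lie in $U_{2R}$, converge strongly, and satisfy*
$$\sum_{k=1}^n\|x_i^{k+1}-x_i^k\|^2\le54R^2\mu_n\qquad\text{for all }i\text{ and }n.$$

*Proof.* At a restart, the new radius is positive, at least twice the old radius, and at most $2R$. So there are finitely many restarts, and the squares of the distinct radii sum to at most $16R^2/3$. Also $x^n\in U_{2R}$, so the sum in the lemma is at most $16R^2n$. While the radius is zero, $x^n=a$.

Consider a maximal interval of indices on which the radius has a constant value $\rho>0$. Put $\phi_n=\Phi_n(x^n)$ and $\Lambda_n=\sum_i(\lambda_i^n-1)$. At the first index of the interval, $\Lambda_n=0$.

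The term added to $\Phi_n$ in (2.1) is nonnegative and vanishes at $x^{n+1}$. Hence $x^n$ minimizes $\Phi_n$ over $D_n\cap U_\rho$ for every $n$ in the interval. By (1.1) in the weighted norm,
$$\Phi_n(z)\ge\phi_n+\sum_i\lambda_i^n\|z_i-x_i^n\|^2\qquad(z\in D_n\cap U_\rho).\tag{3.1}$$
For an ordinary step, take $z=x^{n+1}$ and use (2.1). This gives
$$\phi_{n+1}\ge\phi_n+8\rho^2(\Lambda_{n+1}-\Lambda_n),$$
and so $\phi_n\ge8\rho^2\Lambda_n$.

On the other hand, all iterates of the interval lie in $U_\rho$. The definition of $\Phi_n$ therefore gives $\phi_n\le N\rho^2+4\rho^2\Lambda_n$. Comparing the two estimates,
$$\Lambda_n\le N/4,\qquad\lambda_i^n\le5N/4,\qquad\phi_n\le2N\rho^2.$$

The fraction in (2.1) lies in $[0,1/2]$, and $\log(1+t)\ge4t/5$ on that interval. Thus the ordinary steps with radius $\rho$ contribute at most $10\rho^2\log(5N/4)$ to the sum in the lemma. The restart that produced this radius contributes at most $(3\rho/2)^2$. Together they contribute at most $10\rho^2(1+\log N)$. Summing over the radii gives at most $54R^2(1+\log N)$, which proves the estimate.

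It remains to prove convergence. If there is no restart, the sequence is constant. Otherwise, after the last restart, $\phi_n$ is nondecreasing and bounded. For $k>n$ in that range, (3.1) gives
$$\phi_k\ge\Phi_n(x^k)\ge\phi_n+\sum_i\|x_i^k-x_i^n\|^2.$$
Hence $\{x^n\}$ is a Cauchy sequence. ∎

We now prove the theorem in four steps.

**Step 1. The algorithm is well defined.** If $z\in\Omega$, then $L_jz$ is a fixed point of $T_{r_n}^{f_j}$. Firm nonexpansiveness gives $\langle g_j^n,L_jz-u_j^n\rangle\le0$. By induction, $\Omega\subset D_n$ for all $n$. Lemma 3.1 applies, so $x^n\to p$ for some $p\in D$. Consequently $\hat x^n\to p$.

Fix $j$ and omit it from the notation. Put $y^n=Lx^n$ and $\Gamma_n=13\|L\|R\sqrt{\mu_n}$. The sequence $\{\Gamma_n\}$ is nondecreasing and bounded. Since $3\cdot54<13^2$, Lemmas 2.2 and 3.1 give
$$\sum_{k=1}^n\|y^{k+1}-y^k\|^2\le\Gamma_n^2.\tag{3.2}$$
We also record two consequences of the resolvent inequality, the first of which uses (A2):
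$$f(v,u^k)\le\frac{\|g^k\|\,\|u^k-v\|}{r_k},\qquad\|w-T_1^fw\|^2\le f(T_1^fw,w)\qquad(v,w\in K).\tag{3.3}$$

**Step 2. The accumulated errors stay bounded.** Since $x^{k+1}\in D_{k+1}$,
$$\langle s^k,y^{k+1}-u^k\rangle\le\langle u^k-y^k,y^{k+1}-u^k\rangle.$$
Expanding the square of $s^{k+1}=s^k+y^{k+1}-u^k$, we obtain
$$\begin{aligned}\|s^{k+1}\|^2&\le\|s^k\|^2+2\langle u^k-y^k,y^{k+1}-u^k\rangle+\|y^{k+1}-u^k\|^2\\
&=\|s^k\|^2+\|y^{k+1}-y^k\|^2-\|u^k-y^k\|^2.\end{aligned}\tag{3.4}$$
Summation and (3.2) yield
$$\|s^{n+1}\|^2+\sum_{k=1}^n\|u^k-y^k\|^2\le\Gamma_n^2.\tag{3.5}$$
In particular, for $k,l\le n$,
$$\|g^k\|\le2\Gamma_n,\qquad\|u^k-u^l\|\le4\|L\|R+\sqrt2\,\Gamma_n\le2\Gamma_n.\tag{3.6}$$

**Step 3. The limit is a solution.** By (3.5), $u^k-y^k\to0$, so $u^k\to Lp\in K$. By (3.6), $\|g^k\|/r_k\to0$. The first inequality in (3.3) and lower semicontinuity give $f(v,Lp)\le0$ for all $v\in K$. The second, with $w=Lp$, then gives $Lp=T_1^fLp$. As $j$ was arbitrary, (a) and (b) follow.

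If the $s^k$ are kept equal to zero, then $g^k=y^k-u^k$. The inequality $\langle g^k,y^{k+1}-u^k\rangle\le0$ gives $\|g^k\|\le\|y^{k+1}-y^k\|\to0$. The same argument then applies under $\liminf r_k>0$.

**Step 4. The rate.** Let $\hat u\in K$ be the mean of the $u^k$ with $n/2<k\le n$. The last line of (2.2) telescopes, so by (3.5),
$$\|L\hat x^n-\hat u\|=\frac{\|s^{n+1}-s^{\lfloor n/2\rfloor+1}\|}{\lceil n/2\rceil}\le\frac{4\Gamma_n}{n}.$$
Put $v=T_1^f\hat u$ and $\delta=\|\hat u-v\|$. For the indices in the mean we have $r_k\ge n^2/4$ and, by (3.6), $\|u^k-v\|\le2\Gamma_n+\delta$. Convexity of $f(v,\cdot)$ and (3.3) give
$$\delta^2\le f(v,\hat u)\le\frac{8\Gamma_n(2\Gamma_n+\delta)}{n^2}\le16\Big(\frac{\Gamma_n}{n}\Big)^2+8\,\frac{\Gamma_n}{n}\,\delta.$$
Hence $\delta\le10\Gamma_n/n$. Since $I-T_1^f$ is nonexpansive,
$$\operatorname{res}(\hat x^n)\le\|L\hat x^n-\hat u\|+\delta\le\frac{14\Gamma_n}{n}=182\,\|L\|R\,\frac{\sqrt{\mu_n}}{n}.$$
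This proves (c). ∎

## 4 Proof of Theorem 2.2

We hide a chain of coordinates, divided into $d$ stages, of which a method can discover only one per round. In each space the solution occupies a single stage. A point computed without the whole chain must have errors along it, and an error-correcting code makes the errors of the different stages accumulate in one space.

**Step 1. Convex constraints as equilibrium conditions.** Let $S$ be a nonempty closed convex subset of a Euclidean space. On the whole space define
$$f(u,v)=\tfrac12\operatorname{dist}(v,S)^2-\tfrac12\operatorname{dist}(u,S)^2.$$
Then (A1)–(A4) hold, $\mathrm{EP}(f)=S$, and $T_r^fz=(z+rP_Sz)/(1+r)$. The residual is half the distance to $S$. It therefore suffices to construct constraints $L_jx\in S_j$ and to answer each query by the projection onto $S_j$.

**Step 2. The instances.** Let $m\ge1$ and $1\le d\le n$ be integers. Put
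$$\ell=\Big\lceil\frac{n+2}{d}\Big\rceil,\qquad\tau=d\ell,\qquad\eta=\frac1{8\tau\sqrt\ell},$$
so that $n+2\le\tau\le3n$. Let $W\subset\{0,1\}^m$ be a set of words, any two of which differ in at least $m/4$ positions. We write $w(\alpha)$ for the bit of $w$ in position $\alpha$. When $d=1$ no bits are used, and $W$ may be any nonempty finite set.

We use $N'=m2^{d-1}$ spaces, indexed by
$$i=(\alpha,b),\qquad\alpha\in\{1,\dots,m\},\quad b\in\{0,1\}^{d-1}.$$
Each is the Euclidean space of real arrays $z(t,w)$, where $0\le t<\tau$ and $w\in W$. We take $a=0$ and $D=X$.

Fix $c_0\in W$, and let $c_1,\dots,c_{\tau-1}$ be independent and uniform in $W$. Write $z[t]=z(t,c_t)$. For $i=(\alpha,b)$ and $1\le t<\tau$, define
$$\psi_{i,t}(z)=\begin{cases}
z[t-1]-z[t],&\ell\nmid t,\\
z[t-1],&t=k\ell\text{ and }b_k=c_t(\alpha),\\
0,&t=k\ell\text{ and }b_k\ne c_t(\alpha).
\end{cases}$$
The *hidden constraints* are $x_i\in S_{i,\sigma}$ for $\sigma\in\{0,1\}$, where
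$$S_{i,\sigma}=\{z:\|z\|\le1,\ \psi_{i,t}(z)\le\eta\text{ for all }t\equiv\sigma\ (\mathrm{mod}\ 2)\}.$$

For $\theta=(\theta_1,\dots,\theta_{d-1})\in W^{d-1}$, put $\theta_0=c_0$ and
$$i(\alpha,\theta)=\big(\alpha,(\theta_1(\alpha),\dots,\theta_{d-1}(\alpha))\big).$$
The *public constraints*, one for each $\theta$, are
$$G_\theta(x):=\frac1{m\sqrt d}\sum_{\alpha=1}^m\sum_{k=0}^{d-1}x_{i(\alpha,\theta)}(k\ell,\theta_k)\ \ge\ \frac1{4\sqrt\tau}.\tag{4.1}$$
They do not depend on $c_1,\dots,c_{\tau-1}$. The operators $x\mapsto x_i$ have norm one, and $\|G_\theta\|\le1$ by the Cauchy–Schwarz inequality.

**Step 3. Every instance has a solution of norm one.** Put $\theta_k^*=c_{k\ell}$. For $i=(\alpha,b)$, let $k(i)$ be the least $k\in\{1,\dots,d-1\}$ with $b_k\ne\theta_k^*(\alpha)$, and let $k(i)=d$ if there is none. Define
$$p_i[t]=\ell^{-1/2}\qquad\text{for }(k(i)-1)\ell\le t<k(i)\ell,$$
and let all other entries of $p_i$ be zero. Then $\|p_i\|=1$.

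If $\ell\nmid t$, then $p_i[t-1]=p_i[t]$. If $t=k\ell$ and $b_k=c_t(\alpha)$, then $k\ne k(i)$, so $p_i[t-1]=0$. Thus all $\psi_{i,t}(p_i)$ vanish, and the hidden constraints hold.

Given $\theta$, let $k$ be the first index with $\theta_k\ne\theta_k^*$, or $k=d$ if $\theta=\theta^*$. For at least $m/4$ values of $\alpha$ we have $k(i(\alpha,\theta))=k$. Since $\theta_{k-1}=c_{(k-1)\ell}$, each of these values contributes $\ell^{-1/2}$ to the double sum in (4.1). All other terms are nonnegative, so $G_\theta(p)\ge1/(4\sqrt{d\ell})$. Hence $p\in\Omega$ and $R\le1$.

**Step 4. One word is revealed per round.** Fix the random seed of the method. Consider a simulated run in which queries of round $t$ to $S_{i,\sigma}$ are answered by projection onto a larger set $S_{i,\sigma}^t$. This set is defined by the unit ball and only those inequalities of $S_{i,\sigma}$ whose index is at most $t$. Queries to the public constraints are answered correctly.

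By induction, the queries of round $t$ in the simulated run depend only on $c_1,\dots,c_{t-1}$. Its output $\hat x$ depends only on $c_1,\dots,c_n$.

Let $y$ be an answer from $S_{i,\sigma}^t$, and let $t'\in\{t-1,t\}$ have the parity of $\sigma$. Then $\|y\|\le1$, and $y$ depends only on $c_1,\dots,c_{t'}$. The later words are independent of $y$ and uniform, so Markov's inequality gives
$$\Pr\Big(\max_{s>t'}|y[s]|>\frac\eta2\Big)\le\frac4{\eta^2}\,\mathbb E\sum_{s>t'}y[s]^2\le\frac4{\eta^2|W|}.\tag{4.2}$$
The omitted inequalities have index at least $t'+2$, so they involve only entries $y[s]$ with $s>t'$. Outside the event in (4.2), $y$ therefore belongs to $S_{i,\sigma}$. It is then also the projection of the query onto $S_{i,\sigma}$.

Let $\tilde x_i$ be the projection of $\hat x_i$ onto the unit ball. Since $\tau-1>n$, the same estimate bounds the probability that $|\tilde x_i[\tau-1]|>\eta/2$.

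There are at most $2N'n\nu+N'\le3N'\tau\nu$ exceptional events, and $4/\eta^2\le256\tau^3$. Suppose that
$$|W|\ge1536\,N'\nu\tau^4.\tag{4.3}$$
Then, with probability at least $1/2$, none of these events occurs. In that case the actual run agrees with the simulated run, by induction on the rounds, and $\tilde x_i[\tau-1]\le\eta$ for all $i$.

**Step 5. The output violates a constraint.** Assume that none of the exceptional events occurs. Let $\varepsilon$ be the largest of the distances $\operatorname{dist}(L_j\hat x,S_j)$ over all hidden and public constraints.

For $i=i(\alpha,\theta^*)$, the third case in the definition of $\psi_{i,t}$ never arises. Telescoping within each stage gives
$$\sum_{k=0}^{d-1}\hat x_i[k\ell]=\sum_{t=1}^{\tau-1}\psi_{i,t}(\hat x_i)+\hat x_i[\tau-1].$$
Forms $\psi_{i,t}$ whose indices have the same parity involve disjoint coordinates. Their sum is therefore a linear form of norm at most $\sqrt\tau$. Since $\hat x_i$ is within $\varepsilon$ of both $S_{i,0}$ and $S_{i,1}$, the sum over $t$ is at most $(\tau-1)\eta+2\sqrt\tau\,\varepsilon$. Also $\|\hat x_i-\tilde x_i\|\le\varepsilon$, so $\hat x_i[\tau-1]\le\eta+\varepsilon$. Thus
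$$\sum_{k=0}^{d-1}\hat x_i[k\ell]\le\tau\eta+3\sqrt\tau\,\varepsilon.$$
Average over $\alpha$ and use the public constraint for $\theta^*$:
$$\frac1{4\sqrt\ell}-\sqrt d\,\varepsilon\le\sqrt d\,G_{\theta^*}(\hat x)\le\frac1{8\sqrt\ell}+3\sqrt\tau\,\varepsilon.$$
As $d\le\tau$, this yields $\varepsilon\ge1/(32\sqrt{\tau\ell})=\sqrt d/(32\tau)$. By Step 1 and $\tau\le3n$,
$$\max_j\operatorname{res}_j(\hat x)\ge\frac{\sqrt d}{192\,n}.\tag{4.4}$$
For each seed, this holds with probability at least $1/2$ over the words. By averaging, there is a fixed choice of words for which it holds with probability at least $1/2$ over the seed.

**Step 6. Choice of the parameters.** First take $d=m=1$, so that $N'=1$, and take $W$ large enough for (4.3). Adding $N-1$ unconstrained spaces proves the bound $1/(192n)$ for all $N,n,\nu$. This also proves the first assertion of the theorem for $N$ below any absolute constant.

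Now let $N$ be large and $n,\nu\le e^{\sqrt N}$. Take
$$m=\lfloor N^{3/4}\rfloor,\qquad d=\min\{n,\lfloor\tfrac14\log_2N\rfloor\}.$$
Then $N'\le N$ and $d\ge\mu_n/4$. Add $N-N'$ unconstrained spaces.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ words. A maximal set $W$ with mutual distances at least $m/4$ therefore has $|W|\ge e^{m/8}$. The right side of (4.3) is at most $1536\cdot81\,Ne^{5\sqrt N}$, which is smaller than $e^{m/8}$ for large $N$. So (4.4) applies and gives the lower bound $\sqrt{\mu_n}/(384n)$. ∎

## 5 An example for the selection rule

The usual shrinking projection rule $x^n=P_{D_n}a$, taken in the Hilbert product, does not satisfy Lemma 3.1.

**Example 5.1.** Let $X=D_1=\mathbb R^N$ and $a=0$. Form $D_2,D_3,\dots$ by adding the following inequalities one at a time:
$$z_1+z_2\ge1,\quad z_2\ge1,\quad z_1+z_3\ge1,\quad z_3\ge1,\quad\dots,\quad z_1+z_N\ge1,\quad z_N\ge1.$$
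All these sets contain $(0,1,\dots,1)$, so we may take $R=1$.

After $z_1+z_i\ge1$ is added, the point of least Euclidean norm has first coordinate $1/2$. After $z_i\ge1$ is added, that coordinate returns to $0$. The squared movements in the first space therefore sum to $(N-1)/2$. Under the selection rule of Section 2, the corresponding sum is at most $54(1+\log N)$ in every space.

## 6 Conclusion

Separate cuts, accumulated errors and an adaptively weighted projection give a strongly convergent method for every solvable MSEP satisfying (A1)–(A4). With $r_n\ge n^2$ and $\|L_j\|\le1$, its largest residual after $n$ rounds is $O(R\sqrt{\min\{n,1+\log N\}}/n)$, for any number of conditions. No resolvent method has a better order uniformly in that number when $n\le e^{\sqrt N}$. For larger $n$ our bounds differ by a factor of order $\sqrt{1+\log N}$, and we do not know whether that factor is needed.
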